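# Global Convergence in Neural ODEs: Half a Derivative Is the Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A Neural ODE is a limit of ever deeper ResNets, and its convergence theory has so far asked at least as much of the activation function as the theory of finite networks. We show that it needs strictly less. At any fixed depth, a finite Neural Tangent Kernel (NTK) requires one square-integrable derivative, and fitting arbitrary data requires a non-polynomial activation. For a Neural ODE with shared weights, the sharp conditions are that the activation has *half* a derivative, in the Sobolev sense, and is *not affine*. Under these conditions gradient descent converges globally, with a learning rate and a linear rate that do not depend on how finely the activation is smoothed. The width need only be polynomial in the inverse smoothing scale. The class contains nowhere differentiable functions, for which every ResNet discretization has an infinite NTK. Below the threshold the NTK diverges under every smoothing, and we find the law of its growth.

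## 1 Introduction

Neural ODEs (Chen et al., 2018) replace a stack of layers by the flow of one parametrized vector field. Which activation functions allow gradient descent to train them?

Gao, Sun, Liu and Gao (2025) proved global convergence for wide Neural ODEs when the activation $\phi$ is non-polynomial and both $\phi$ and $\phi'$ are Lipschitz. They approximate the ODE by ResNets and pass to the limit in the NTK of Jacot et al. (2018). Their estimates use Gronwall's inequality, with constants exponential in the Lipschitz constant of $\phi$. Their experiments with ReLU and quadratic activations suggest that neither hypothesis is sharp.

One would expect the finite-depth conditions to be the best attainable. The NTK of a discrete layer contains $\mathbb E\,\phi'(u)^2$, so it requires $\phi'\in L^2_{\rm loc}$. Its strict positive definiteness requires a non-polynomial $\phi$ (Panigrahi et al., 2020; Carvalho et al., 2024). We show that continuous depth weakens both requirements.

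| | NTK is finite | arbitrary data can be fitted |
|---|---|---|
| ResNet of any fixed depth | needs one derivative | needs non-polynomial $\phi$ |
| Neural ODE | exactly half a derivative | exactly non-affine $\phi$ |

The reason for the first change is that gradients see $\phi'$ only through integrals along a neuron's trajectory. For a neuron that starts at $y$ and moves with constant velocity $w$,

$$\int_0^T\phi'(y+tw)\,dt=\frac{\phi(y+Tw)-\phi(y)}{w}.$$

The mean square of this quotient over Gaussian $(y,w)$ is a squared $H^{1/2}$ seminorm. We prove that this seminorm governs the full interacting system. Our contributions are as follows.

1. **The threshold.** For $\phi\in H^{1/2}$, the infinite-width Neural ODE is well posed and has a finite NTK. For $\phi\notin H^{1/2}_{\rm loc}$, the NTK diverges under every smoothing (Proposition 1, Theorem 1).
2. **The growth law.** The logarithm of a diverging NTK is asymptotically an $H^{1/2}$ energy, weighted by the density of neurons with zero velocity (Theorem 2).
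3. **Finite width.** For a bounded $H^{1/2}$ seminorm, the NTK concentrates and stays stable at a width polynomial in the Lipschitz constants (Theorem 3).
4. **Global convergence.** Gradient descent converges uniformly in the smoothing for every non-affine $\phi\in H^{1/2}$. Below the threshold, stable learning rates tend to zero and the network only memorizes (Theorem 4).

## 2 Preliminaries

### 2.1 Neural ODEs

For $x\in\mathbb S^{d-1}$, $d\ge2$, consider

$$f(x;\theta)=\frac{v^\top h_T}{\sqrt n},\qquad h_0=Ux,\qquad \dot h_t=\frac{W\phi(h_t)}{\sqrt n}.\tag{1}$$

The parameters $\theta=(U,W,v)$ start at $\theta^0$, whose entries are independent standard Gaussians. This is the dynamics of Gao et al. with unit variances. They also apply $\phi$ at the output. That is an ordinary discrete layer, so we use a linear readout and let $\phi$ act only in the vector field.

Write $\langle a,b\rangle_n=a^\top b/n$ and $|a|_n=\|a\|/\sqrt n$. For smooth $\phi$, the rescaled adjoint state solves

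$$\lambda_T=v,\qquad \dot\lambda_t=-\operatorname{diag}(\phi'(h_t))W^\top\lambda_t/\sqrt n.$$

With bars denoting the states at $(\bar x,\bar\theta)$,

$$\langle\nabla f(x;\theta),\nabla f(\bar x;\bar\theta)\rangle=\langle h_T,\bar h_T\rangle_n+(x\cdot\bar x)\langle\lambda_0,\bar\lambda_0\rangle_n+\int_0^T\!\!\int_0^T\langle\lambda_t,\bar\lambda_s\rangle_n\langle\phi(h_t),\phi(\bar h_s)\rangle_n\,dt\,ds.\tag{2}$$

### 2.2 Rough Activations

An *activation* is a measurable function $\phi$, not almost everywhere zero, with $|\phi(y)|\le M(1+|y|)^M$ for some $M$. Put $\Delta\psi=\psi(z)-\psi(y)$ and

$$[\psi]^2=\iint\frac{(\Delta\psi)^2}{(z-y)^2}\,e^{-|y|-|z|}\,dy\,dz.$$

We write $\phi\in H^{1/2}$ if $[\phi]<\infty$, and $\phi\in H^{1/2}_{\rm loc}$ if $[\chi\phi]<\infty$ for all $\chi\in C_c^\infty$. These differ only through behavior at infinity. They agree if $\phi$ is periodic, or has a polynomially bounded derivative outside a compact set.

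**Definition 1.** A *smoothing* of $\phi$ is a sequence $\phi_j\in C^2$ with a common polynomial growth bound, converging to $\phi$ in $L^2_{\rm loc}$, such that

$$\Lambda_j:=2+|\phi_j(0)|+\|\phi_j'\|_\infty+\|\phi_j''\|_\infty<\infty.$$

It is *faithful* if $[\phi_j-\phi]\to0$.

For $\phi\in H^{1/2}$, cutting off at scale $j$ and mollifying at scale $1/j$ gives a faithful smoothing with $\Lambda_j\le Cj^{M+2}$ (Appendix B).

Superlinear activations can cause blow-up. With $Z\sim\mathcal N(0,1)$, we assume

$$T<T_\phi:=\int_1^\infty\frac{d\sigma}{\|\phi(\sigma Z)\|_{L^2}}.$$

If $\phi$ grows at most linearly, then $T_\phi=\infty$.

Throughout, we fix $\phi$, a smoothing and $T$. Statements about $\phi_j$ hold for all large $j$. Constants $c,C>0$ never depend on $j$ or $n$.

### 2.3 The Infinite-Width Equation

Let $\Omega$ be generated by independent standard Gaussians $g_1,\dots,g_d,\zeta,\gamma_1,\gamma_2,\dots$, and let $\mathcal G\subset L^2(\Omega)$ be their closed span. For random variables on $\Omega$, $\|\cdot\|$ is the $L^2$ norm. Let $\mathsf W$ be any linear isometry of $L^2(\Omega)$ into the closed span of the $\gamma_k$. The infinite-width Neural ODE is

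$$u_t=g\cdot x+\mathsf W\int_0^t\phi(u_s)\,ds,\qquad u_t\in\mathcal G.\tag{3}$$

For the activation $\phi_j$, Picard iteration gives a unique solution $u^j$. The covariances of the iterates depend only on inner products of inputs, and not on $\mathsf W$. The same therefore holds for the solutions. All estimates below are uniform in $\mathsf W$.

## 3 Well-Posedness with Half a Derivative

A Lipschitz path $u$ in $\mathcal G$, defined on $[0,T']\subset[0,T]$, has *defect at most $\varepsilon$ for $\psi$* if

$$u_0=g\cdot x,\qquad \dot u_t=\mathsf W(\psi(u_t)+e_t),\qquad\|e_t\|\le\varepsilon\ \text{ a.e.}$$

Averaging requires neurons to keep moving. This holds without any regularity of $\phi$.

**Lemma 1.** *There are $\varepsilon_0,\sigma_*>0$ with the following property. Let $u$ be a convex combination of two paths with the same input and defect at most $\varepsilon_0$ for $\phi$. Then*

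$$1\le\|u_t\|\le\sigma_*,\qquad c|t-s|\le\|u_t-u_s\|\le C|t-s|.$$

*Moreover, a path of defect at most $\varepsilon_0/2$ for $\phi_j$ has defect at most $\varepsilon_0$ for $\phi$.*

We call these convex combinations *regular*. For a small constant $c>0$, define

$$V_\psi(\tau)=\iint(\Delta\psi)^2\,\tau^{-3}e^{-c(z-y)^2/\tau^2}e^{-|y|-|z|}\,dy\,dz,\qquad\text{so that}\quad\int_0^\infty V_\psi=\frac{[\psi]^2}{2c}.$$

**Lemma 2 (Averaging).** *Let $u$ be regular and let $\psi\in C^1$ have a bounded derivative. For $a,b\in\mathcal G$ and $t\ne s$,*

$$|\mathbb E[\psi'(u_t)\psi'(u_s)\,ab]|\le C\|a\|\|b\|\,V_\psi(|t-s|).\tag{4}$$

*Hence every bounded measurable path $\delta$ in $\mathcal G$ satisfies*

$$\Big\|\int_s^t\psi'(u_r)\delta_r\,dr\Big\|^2\le C[\psi]^2\int_s^t\|\delta_r\|^2\,dr.\tag{5}$$

In (5), $\delta$ may be correlated with $u$ and needs no regularity in time. So $[\psi]^2$ can replace the Lipschitz constant in Gronwall arguments.

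**Proposition 1.** *Let $\psi\in H^{1/2}$ have polynomial growth. Let $u,\tilde u$ have the same input, defect at most $\varepsilon_0$ for $\phi$, and defect at most $\varepsilon$ for $\psi$. Then*

$$\sup_t\|u_t-\tilde u_t\|\le C\varepsilon\, e^{C[\psi]^2}.$$

*If $\phi\in H^{1/2}$, then (3) has a unique continuous solution $u$ on $[0,T]$, and $u^j\to u$ uniformly for every smoothing.*

The proofs are in Appendix B.

## 4 The NTK of Rough Neural ODEs

### 4.1 The Threshold

Let $u,\bar u$ solve (3) with inputs $x,\bar x$. Define

$$Q(t,s)=\mathbb E\,u_t\bar u_s,\qquad\Sigma(t,s)=\mathbb E\,\phi(u_t)\phi(\bar u_s),\qquad\dot\Sigma(t,s)=\mathbb E\,\phi'(u_t)\phi'(\bar u_s).$$

If $(u_t,\bar u_s)$ has a density $p_{ts}$, integration by parts gives

$$\dot\Sigma(t,s)=-\frac12\iint(\Delta\phi)^2\,\partial_y\partial_zp_{ts}(y,z)\,dy\,dz.\tag{6}$$

For rough $\phi$ we take (6) as the definition. The backward kernel $B$ and the limiting NTK $K$ are given by

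$$B(t,s)=1+\int_t^T\!\!\int_s^T\dot\Sigma B,\qquad K(x,\bar x)=Q(T,T)+(x\cdot\bar x)B(0,0)+\int_0^T\!\!\int_0^T\Sigma B.\tag{7}$$

Let $K_j$ be the kernel for $\phi_j$. Its diagonal value $\Theta_j=K_j(x,x)$ does not depend on $x$.

**Theorem 1.**

1. *$\Theta_j\le Ce^{C[\phi_j]^2}$. For each fixed pair with $\bar x\neq\pm x$, the sequence $K_j(x,\bar x)$ is bounded.*
2. *If $\phi\in H^{1/2}$ and $\bar x\ne-x$, then $K(x,\bar x)$ is well defined and finite, and $K_j(x,\bar x)\to K(x,\bar x)$ for every faithful smoothing.*
3. *If $\phi\notin H^{1/2}_{\rm loc}$, then $\Theta_j\to\infty$ for every smoothing.*

### 4.2 The Growth Law

The exponent $[\phi_j]^2$ in Theorem 1 has the right order. Let $\pi^j_t$ be the joint density of $(u^j_t,\dot u^j_t)$, and put

$$\mathcal E_j(t)=\iint_{|z-y|\le1}\frac{(\Delta\phi_j)^2}{(z-y)^2}\,\pi_t^j(y,0)\,dy\,dz.$$

**Theorem 2.** *Suppose $[\phi_j]\to\infty$, and some fixed square $[-R,R]^2$ carries at least a fixed positive fraction of the integral defining $[\phi_j]^2$. Then*

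$$\log\Theta_j=(1+o(1))\int_0^T\mathcal E_j(t)\,dt\asymp[\phi_j]^2.$$

### 4.3 Comparison with Finite-Depth ResNets

Euler's method with step $\kappa=T/L$ turns (1) into a ResNet. Let $u^0,\dots,u^L$ be the Euler iterates of (3) for $\phi_j$, and define $Q^{\ell k},\Sigma^{\ell k},\dot\Sigma^{\ell k}$ from them as above. By Yang (2020), the infinite-width NTK of this ResNet is

$$K_j^L=Q^{LL}+(x\cdot\bar x)B^{00}+\kappa^2\sum_{\ell,k<L}\Sigma^{\ell k}B^{\ell+1,k+1},\qquad B^{\ell k}=1+\kappa^2\sum_{i=\ell}^{L-1}\sum_{i'=k}^{L-1}\dot\Sigma^{ii'}B^{i+1,i'+1}.$$

**Proposition 2.** *If $\phi\notin H^1_{\rm loc}$, then $K^L_j(x,x)\to\infty$ for every fixed $L$ and every smoothing. In general, for all large $j$ and $L$,*

$$\mathcal D-C[\phi_j]^2\le K_j^L(x,x)\le Ce^{\mathcal D+C[\phi_j]^2},\qquad\mathcal D:=\kappa^2\sum_{\ell<L}\mathbb E\,\phi_j'(u^\ell)^2.$$

Thus, along a faithful smoothing, Euler's method has a bounded NTK exactly when its number of steps is at least of the order of the mean square of $\phi_j'$. For $\phi\in H^{1/2}\setminus H^1_{\rm loc}$, the limits in depth and in smoothing do not commute.

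Theorems 1 and 2 and Proposition 2 are proved in Appendix C.

### 4.4 Finite Width

**Theorem 3.** *There are an absolute constant $c_0>0$ and a constant $C_0$ such that the following holds. Give the network (1) the activation $\phi_j$ and a width $n$ with*

$$n^{c_0}\ge\Lambda_j\exp\big(C_0(1+[\phi_j]^2)\big).\tag{8}$$

*Fix inputs $x,\bar x$. With probability at least $1-n^{-c_0}$, we have $|h_T|_n\le C$ at $\theta^0$, and*

$$\big|\langle\nabla f(x;\theta),\nabla f(\bar x;\bar\theta)\rangle-K_j(x,\bar x)\big|\le n^{-c_0}$$

*for all $\theta,\bar\theta$ within Euclidean distance $n^{c_0}$ of $\theta^0$.*

For a faithful smoothing, (8) follows from $n\ge C\Lambda_j^{1/c_0}$. A network of width $n$ can therefore resolve a rough activation down to a scale $n^{-c}$. The proof is in Appendix D.

## 5 Global Convergence Analysis

**Assumption 1.** The training inputs $X=(x_1,\dots,x_N)$ and a test input $x$ lie on $\mathbb S^{d-1}$ and are pairwise non-parallel. The $j$-th network has activation $\phi_j$ and width $n_j\to\infty$ satisfying (8).

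Antipodal inputs must be excluded in general, because $f$ is odd in $x$ when $\phi$ is odd.

**Proposition 3.** *Let $\phi\in H^{1/2}$ and $H=(K(x_a,x_b))_{a,b\le N}$. If $\phi$ is not affine, then $H$ is strictly positive definite. If $\phi$ is affine, then $H$ has rank at most $d+1$.*

Fix arbitrary labels $\mathbf y\in\mathbb R^N$. Let $\mathcal L(\theta)=\frac12\|f(X;\theta)-\mathbf y\|^2$, and run $\theta^{k+1}=\theta^k-\eta\nabla\mathcal L(\theta^k)$. Write $\mathbf r^k=f(X;\theta^k)-\mathbf y$.

**Theorem 4.** *Under Assumption 1, each of the following holds with probability tending to one as $j\to\infty$.*

1. *Suppose $\phi\in H^{1/2}$ is not affine and the smoothing is faithful. Fix $0<\eta<2/\lambda_{\max}(H)$ and $\|I-\eta H\|<\varrho<1$. Then*
$$\mathcal L(\theta^k)\le\varrho^{2k}\mathcal L(\theta^0)\qquad\text{for all }k.$$
*The parameters converge, and*
$$f(x;\theta^\infty)=f(x;\theta^0)-K(x,X)H^{-1}\mathbf r^0+o(1)\|\mathbf r^0\|.$$

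2. *Suppose $\phi\notin H^{1/2}_{\rm loc}$, so that $\Theta_j\to\infty$ for any smoothing. For every fixed $\eta>0$, the first step gives $\|\mathbf r^1\|\ge\frac12\eta\Theta_j\|\mathbf r^0\|$. For learning rates $\eta_j>0$ with $\limsup\eta_j\Theta_j<2$, the loss tends to zero, but*
$$f(x;\theta^\infty)=f(x;\theta^0)+o(1)\|\mathbf r^0\|.$$

For affine $\phi$, the network itself is affine in $x$ and cannot fit generic labels when $N>d+1$. So neither hypothesis on $\phi$ in part 1 can be dropped. The proofs are in Appendix E.

## 6 Examples

**Cusps and nowhere differentiable functions.** Theorem 4(1) covers $|y|^a$ for every $0<a\le1$, and the Weierstrass functions $\sum_{k\ge0}2^{-ak}\cos(2^ky)$ for $\frac12<a\le1$. For the cusps with $a\le\frac12$, and for all these Weierstrass functions, every fixed-depth ResNet has an infinite NTK.

**Polynomials.** Theorem 4(1) covers every polynomial of degree at least two, for $T<T_\phi$. In particular, the quadratic Neural ODE has a strictly positive definite NTK, in line with the experiment of Gao et al.

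**Steep sigmoids.** The sign function just fails to lie in $H^{1/2}_{\rm loc}$. For $\phi_j(y)=\tanh(jy)$, Theorem 2 gives (Appendix C.3)

$$\frac{\log\Theta_j}{\log j}=\frac4\pi\int_0^T\frac{dt}{\sqrt{\det\operatorname{Cov}(u^j_t,\dot u^j_t)}}+o(1).\tag{9}$$

Up to $o(1)$, this lies between $\frac4\pi\operatorname{arsinh}T$ and $\frac4\pi T$. The NTK, and the width in (8), are therefore polynomial in the gain $j$. Gronwall's inequality with the Lipschitz constant gives only $e^{CjT}$.

## 7 Conclusions

In the kernel regime, the trainability of a Neural ODE is governed by the $H^{1/2}$ seminorm of its activation, and any nonlinearity suffices. On both counts the continuous model tolerates more than its discretizations.

Our finite networks use a smoothed activation, at a scale that may vanish polynomially in the width. We make no claim about the finite-dimensional ODE with an unsmoothed rough activation, or about feature learning. We have not optimized $c_0$.

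## Appendix A: Useful Mathematical Results

**(A1)** A $k\times l$ standard Gaussian matrix has norm at most $\sqrt k+\sqrt l+t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001).

**(A2)** Let two random variables have sub-Gaussian norm at most $\Gamma$, where $\Gamma\ge1$. The average of $n$ independent copies of their product deviates from its mean by more than $\epsilon\le1$ with probability at most $2e^{-cn\epsilon^2/\Gamma^4}$ (Bernstein's inequality; Vershynin, 2018).

**(A3)** Positive semidefinite matrices satisfy $\|S^{1/2}-\tilde S^{1/2}\|\le\|S-\tilde S\|^{1/2}$ (Bhatia, 1997, Chapter X).

## Appendix B: Well-Posedness

**Existence of faithful smoothings.** Let $\chi\in C_c^\infty$ equal one near zero, and put $\chi_j=\chi(\cdot/j)$. Then

$$\Delta((1-\chi_j)\phi)=(1-\chi_j(z))\Delta\phi-\phi(y)\Delta\chi_j,\qquad|\Delta\chi_j|\le C|z-y|/j.$$

So $[(1-\chi_j)\phi]\to0$. Mollification acts on $\Delta\phi/(z-y)$ by averaging diagonal translations. These are locally bounded and strongly continuous on $L^2(e^{-|y|-|z|}dy\,dz)$. Hence mollifying $\chi_j\phi$ at scale $1/j$ gives a faithful smoothing, and clearly $\Lambda_j\le Cj^{M+2}$.

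**Proof of Lemma 1.** The function $F(\sigma)=\|\phi(\sigma Z)\|$ is continuous and positive. Choose $\sigma_*$ and $\varepsilon_0$ with $\int_1^{\sigma_*}d\sigma/(F+\varepsilon_0)>T$. A path of defect at most $\varepsilon_0$ satisfies $\|\dot u_t\|\le F(\|u_t\|)+\varepsilon_0$. This gives $\|u_t\|\le\sigma_*$ and the upper Lipschitz bound. Also $\|u_t\|\ge1$, because $u_t-u_0$ is orthogonal to $u_0$. These properties hold for convex combinations too.

For a probability measure $\mu$ on $[0,\sigma_*]$, put

$$\phi_\mu(y)=\int\mathbb E\,\phi(y+aZ)\,\mu(da).$$

As tempered distributions, $\widehat{\phi_\mu}(\xi)=\hat\phi(\xi)\int e^{-a^2\xi^2/2}\mu(da)$. The multiplier is smooth and positive, so

$$\operatorname{supp}\widehat{\phi_\mu}=\operatorname{supp}\hat\phi.\tag{10}$$

In particular $\phi_\mu\ne0$. The map $a\mapsto\mathbb E\phi(\cdot+aZ)$ is continuous into Gaussian $L^2$, being a uniform limit of the same maps for $\phi_j$. Weak compactness of the set of measures $\mu$ gives $c_*:=\min_\mu\|\phi_\mu(Z)\|>0$.

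Let $u$ be a convex combination of two paths. Then $(u_s-u_t)/(s-t)$ is $\mathsf W$ applied to an average of values of $\phi$ along those paths, plus an error of norm at most $\varepsilon_0$. The conditional expectation of that average given $g$ is $\phi_\mu(g\cdot x)$ for some $\mu$. Thus $\|u_s-u_t\|\ge(c_*-\varepsilon_0)|s-t|$. Decrease $\varepsilon_0$ so that $\varepsilon_0\le c_*/2$.

Finally, define

$$\|\psi\|_*=\sup_{1\le\sigma\le\sigma_*+1}\|\psi(\sigma Z)\|.$$

Then $\|\phi_j-\phi\|_*\to0$. A path of defect at most $\varepsilon_0/2$ for $\phi_j$ has defect at most $\varepsilon_0$ for $\phi$ until its norm reaches $\sigma_*+1$. By the first paragraph, that never happens. ∎

**Proof of Lemma 2.** For a Schwartz function $p$,

$$\iint\psi'(y)\psi'(z)\,p=\iint\psi(y)\psi(z)\,\partial_y\partial_zp=-\frac12\iint(\Delta\psi)^2\,\partial_y\partial_zp,\tag{11}$$

because $\psi(y)^2$ and $\psi(z)^2$ integrate to zero against $\partial_y\partial_zp$. If $p(y,z)=\tau^{-1}P(y,w)$ with $w=(z-y)/\tau$, then

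$$-\partial_y\partial_zp=\tau^{-3}\big[(\partial_2^2-\tau\partial_1\partial_2)P\big](y,w).\tag{12}$$

Let $\tau=s-t>0$, and let $\pi_{ts}$ be the density of $(u_t,(u_s-u_t)/\tau)$. By Lemma 1, its covariance is bounded and its second variable has variance at least $c^2$. Given the second variable, the first has variance at least one, since $u_0$ is independent of all increments. So these covariances lie in a fixed compact set of positive definite matrices.

The conditional expectation of $ab$ given these two variables is therefore a quadratic polynomial with coefficients at most $C\|a\|\|b\|$. Take $P$ to be this polynomial times $\pi_{ts}$. The left side of (11) is then the expectation in (4). Since $|z|\le|y|+T|w|$, the bracket in (12) is bounded in absolute value by

$$C\|a\|\|b\|\,e^{-2c(y^2+w^2)}\le C\|a\|\|b\|\,e^{-cw^2}e^{-2|y|-2|z|}.\tag{13}$$

This proves (4). For (5), expand the square and use $2\|\delta_r\|\|\delta_{r'}\|\le\|\delta_r\|^2+\|\delta_{r'}\|^2$. ∎

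**Proof of Proposition 1.** Let $\delta=\tilde u-u$. For smooth $\psi$, write $\psi(\tilde u_r)-\psi(u_r)=\int_0^1\psi'(u_r+\vartheta\delta_r)\delta_r\,d\vartheta$. Each path $u+\vartheta\delta$ is regular, so (5) gives

$$\Big\|\int_0^t\big(\psi(\tilde u_r)-\psi(u_r)\big)dr\Big\|^2\le C[\psi]^2\int_0^t\|\delta_r\|^2dr.$$

A faithful smoothing extends this to $\psi\in H^{1/2}$. Hence $\|\delta_t\|^2\le C\varepsilon^2+C[\psi]^2\int_0^t\|\delta_r\|^2dr$, and Gronwall's inequality gives the estimate.

Taking $\psi=\phi$ gives uniqueness. It also shows that $u^j$ is Cauchy, since $u^j$ has defect at most $\|\phi_j-\phi\|_*$ for $\phi$. For $a,b\in\mathcal G$ with norms in $[1,\sigma_*+1]$, and any $i$,

$$\|\phi_j(a)-\phi(b)\|\le\|\phi_j-\phi_i\|_*+\Lambda_i\|a-b\|+\|\phi_i-\phi\|_*.\tag{14}$$

Thus $\phi_j(u_t^j)\to\phi(u_t)$ uniformly, and the limit solves (3). ∎

## Appendix C: The Threshold and the Growth Law

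### C.1 Two Representations

For integrable $\dot\Sigma$, the solution of (7) is

$$B(t,s)=\sum_{k\ge0}\ \int_{t<t_1<\dots<t_k<T}\ \int_{s<s_1<\dots<s_k<T}\ \prod_{i=1}^k\dot\Sigma(t_i,s_i).\tag{15}$$

Permuting the pairs $(t_i,s_i)$ produces $k!$ disjoint copies of the domain. Hence $|B|\le\exp\|\dot\Sigma\|_{L^1}$, and $\dot\Sigma\mapsto B$ is continuous from $L^1$ to $L^\infty$.

For $\phi_j$, the $k$-th term is an inner product of iterated integrals of $\phi_j'(u_{t_1})\otimes\dots\otimes\phi_j'(u_{t_k})$. So it is a positive semidefinite kernel in $(x,t)$. By the Schur product theorem, each of the three terms of $K_j$ in (7) is positive semidefinite. For $\bar x=x$ it follows that

$$\Theta_j\ge B(0,0)\ge\iint\dot\Sigma,\qquad B(t,s)^2\le B(t,t)B(s,s).\tag{16}$$

For an interval $I\subset[0,T]$, define the positive semidefinite form

$$\mathcal B_I(\psi,\tilde\psi)=\mathbb E\Big[\int_I\psi'(u^j_t)\,dt\int_I\tilde\psi'(u^j_s)\,ds\Big].$$

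**Lemma 3.** *We have $\mathcal B_I(\psi,\tilde\psi)=\iint\frac{\Delta\psi\,\Delta\tilde\psi}{(z-y)^2}J_I(y,z)\,dy\,dz$, where*

$$|J_I(y,z)|\le C|I|e^{-2|y|-2|z|},\qquad\Big|J_I(y,z)-\int_I\pi^j_t(y,0)\,dt\Big|\le|I|\,\omega\Big(\frac{|z-y|}{|I|}\Big).$$

*Here $\omega$ is bounded, independent of $j$ and $I$, and $\omega(0+)=0$.*

*Proof.* Integrate (11) and (12) over $t<s$ in $I$, polarize, and substitute $\tau=|z-y|/w$. With $t_+=\max I$ and $\pm$ the sign of $z-y$, this gives

$$J_I(y,z)=\int_I\int_{|z-y|/(t_+-t)}^\infty w\,\big[(\partial_2^2-\tau\partial_1\partial_2)\pi_{t,t+\tau}\big](y,\pm w)\,dw\,dt.$$

The first bound follows from (13).

For every $i$, we have $\|\dot u^j_t-\dot u^j_s\|\le2\|\phi_j-\phi_i\|_*+C\Lambda_i|t-s|$. So the paths $\dot u^j$ are equicontinuous. As $\tau\to0$, the bracket therefore tends to $\partial_2^2\pi^j_t$, uniformly in $j,t,y,w$. It is also bounded by $Ce^{-cw^2}$.

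Rescale $I$ to unit length and let $|z-y|/|I|\to0$. The second bound follows from dominated convergence and the identity

$$\int_0^\infty w\,\partial_2^2\pi^j_t(y,\pm w)\,dw=\pi_t^j(y,0).\qquad∎$$

By the covariance bounds in the proof of Lemma 2, $\pi^j_t(y,0)\le Ce^{-cy^2}$, and $\pi^j_t(y,0)$ is bounded below on compact sets, uniformly in $j$ and $t$.

### C.2 Proof of Theorem 1

*Part 1.* The kernels $Q_j$ and $\Sigma_j$ are bounded. For $\bar x=x$, (4) gives $\|\dot\Sigma_j\|_{L^1}\le C[\phi_j]^2$; take $a=b=\zeta$ there. For $\bar x\ne\pm x$, the covariance of $(u^j_t,\bar u^j_s)$ is at least $(1-|x\cdot\bar x|)I$. Then (6) bounds $\dot\Sigma_j$ uniformly. In both cases, use $|B|\le\exp\|\dot\Sigma\|_{L^1}$.

*Part 2.* By Proposition 1 and (14), $Q_j\to Q$ and $\Sigma_j\to\Sigma$ uniformly. By (6), $\dot\Sigma_j\to\dot\Sigma$ at all points with $t\ne s$. For $\bar x\ne\pm x$ this convergence is bounded. For $\bar x=x$,

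$$|\dot\Sigma_j(t,s)|\le CV_\phi(|t-s|)+CV_{\phi_j-\phi}(|t-s|).$$

The first term is integrable and the second tends to zero in $L^1$. In both cases $\dot\Sigma_j\to\dot\Sigma$ in $L^1$, so $B_j\to B$ and $K_j\to K$.

*Part 3.* Choose $\chi\in C_c^\infty$ with $[\chi\phi]=\infty$, and put $\psi=\chi\phi_j$. By Fatou's lemma, $[\psi]\to\infty$. Write $\mathcal B=\mathcal B_{[0,T]}$, and let constants depend on $\chi$.

By Lemma 3, $J_{[0,T]}\ge c$ when $y$ is within distance one of $\operatorname{supp}\chi$ and $|z-y|$ is below a small constant. Larger values of $|z-y|$ contribute $O(1)$. Thus $\mathcal B(\psi,\psi)\ge c[\psi]^2-C$.

The standard localization identity

$$\Delta\phi_j\,\Delta(\chi\psi)=(\Delta\psi)^2-\phi_j(y)\phi_j(z)(\Delta\chi)^2$$

then gives $\mathcal B(\phi_j,\chi\psi)\ge c[\psi]^2-C$. Also $\mathcal B(\chi\psi,\chi\psi)\le C([\psi]^2+1)$. By Cauchy–Schwarz, $\mathcal B(\phi_j,\phi_j)\to\infty$. Now apply (16). ∎

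### C.3 Proof of Theorem 2

Let $\nu_j=[\phi_j]^2$, and let $\mu_j$ be the probability measure obtained by normalizing the integrand of $\nu_j$. Since $\phi_j$ converges in $L^2_{\rm loc}$ with a common growth bound,

$$\sup_j\int(\phi_j(y+h)-\phi_j(y))^2e^{-|y|-|y+h|}\,dy$$

is bounded in $h$ and tends to zero as $h\to0$. Integrating against $h^{-2}dh$ gives

$$\mu_j\big(|z-y|>a/\nu_j\big)\to0\qquad\text{for every }a>0.\tag{17}$$

Together with the hypothesis, this gives $c\nu_j\le\mathcal E_j(t)\le C\nu_j$.

Fix a small $\vartheta>0$. Divide $[0,T]$ into $\lceil T\nu_j/\vartheta\rceil$ intervals of equal length $\ell$, so that $\ell\nu_j\to\vartheta$. Uniformly over these intervals $I=[t-\ell,t]$,

$$\iint_{I^2}|\dot\Sigma|\le C\vartheta,\qquad\iint_{I\times[t,T]}|\dot\Sigma|=o(1),\qquad\iint_{I^2}\dot\Sigma=\int_I\mathcal E_j+o(1).\tag{18}$$

The first estimate follows from (4). By (4) and (17), the second integral is at most

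$$C\int_0^\infty V_{\phi_j}(\tau)\min(\tau,\ell)\,d\tau\le C\ell\nu_j\int\min\Big(1,\frac{|z-y|}\ell\Big)d\mu_j=o(1).$$

For the third, use Lemma 3. The region $|z-y|>1$ contributes $O(\ell)$. On the rest, the geometric mean of the two bounds in that lemma gives an error of at most $C\ell\nu_j\int\omega(|z-y|/\ell)^{1/2}d\mu_j=o(1)$.

Put $b(t)=B(t,t)$ and $b^*(t)=\max_{r\ge t}b(r)$. We prove $b^*\le2b$ at all division points by backward induction, starting from $b(T)=1$. Suppose this holds at $t$. By (7), (16) and (18),

$$|B(r,s)-b(t)|\le C\vartheta\,b^*(t-\ell)\qquad(r,s\in I).$$

For small $\vartheta$, this gives $b^*(t-\ell)\le2b^*(t)\le4b(t)$. Hence $B=(1+O(\vartheta))b(t)$ on $I^2$. Inserting this in (7),

$$b(t-\ell)=b(t)\Big(1+\int_I\mathcal E_j+O(\vartheta^2)+o(1)\Big).\tag{19}$$

Since $\int_I\mathcal E_j\ge c\vartheta$, we get $b(t-\ell)\ge b(t)$. Therefore

$$b^*(t-\ell)\le\max\{b^*(t),(1+C\vartheta)b(t)\}\le2b(t-\ell),$$

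which completes the induction.

Summing the logarithms of (19) gives $\log b(0)=\int_0^T\mathcal E_j+(O(\vartheta)+o(1))\nu_j$. By (7) and (16), $b(0)\le\Theta_j\le Cb^*(0)\le2Cb(0)$. Let $j\to\infty$ and then $\vartheta\to0$. ∎

**Derivation of (9).** For $\phi_j=\tanh(j\,\cdot)$, the integral $\int(\phi_j(y+h)-\phi_j(y))^2dy$ is at most $C\min(|h|,jh^2)$. It equals $(4+o(1))|h|$ as $j|h|\to\infty$. For each $a>0$, the region $|y|>a$ contributes $O(1)$ to $\mathcal E_j(t)$ and to $\nu_j$. So Theorem 2 applies, and

$$\mathcal E_j(t)=(8+o(1))\,\pi_t^j(0,0)\log j,$$

which is (9). The determinant lies between $\|\dot u^j_t\|^2=1-o(1)$ and $\|u^j_t\|^2\le1+t^2$.

### C.4 Proof of Proposition 2

As in (15), $B^{00}$ is a sum of nonnegative terms indexed by the length of a chain, and $K_j^L(x,x)\ge B^{00}$. The term of length $L$ is $\prod_{\ell<L}\kappa^2\mathbb E\phi_j'(u^\ell)^2$. For fixed $L$, the variances of the $u^\ell$ stay in a compact subset of $[1,\infty)$. If $\phi\notin H^1_{\rm loc}$, then $\|\phi_j'\|_{L^2(-R,R)}\to\infty$ for some $R$, by weak compactness. So every factor diverges.

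For large $j$ and $L$, (14) shows that the Euler polygon has defect at most $\varepsilon_0$ for $\phi$ while its norm is at most $\sigma_*+1$. It is therefore regular on $[0,T]$. Since $V_\psi(i\kappa)\le8V_\psi(\tau)$ for $i\ge1$ and $\tau\in[i\kappa,(i+1)\kappa]$, (4) gives

$$\kappa^2\sum_{\ell\ne k}|\dot\Sigma^{\ell k}|\le C[\phi_j]^2.$$

The diagonal terms sum to $\mathcal D$. The chains of length one give the lower bound, and $|B^{\ell k}|\le\exp(\kappa^2\sum|\dot\Sigma^{ii'}|)$ gives the upper bound. ∎

## Appendix D: Finite Width

The proof of Theorem 3 transfers (5) to finite width. We do so first along a reference trajectory, and then, by a union bound over sparse perturbations, along all nearby trajectories.

Write $\varphi=\phi_j$, $u=u^j$, $\Gamma=n^{c_0}$ and $A=W^0/\sqrt n$. We work on the event $\|A\|\le3$, $|v^0|_n\le2$. Set

$$\alpha=\Gamma^{-9},\quad\beta=\Gamma^{-p_1},\quad L=\lceil\Gamma^{p_2}\rceil,\quad\kappa=T/L,\quad m=4L^2,\quad\epsilon=\kappa^2/m.$$

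The absolute constants $p_1$, $p_2$, $1/c_0$ are chosen sufficiently large, in that order. The letter $\Pi$ denotes any factor bounded by a fixed power of $\Gamma$, with an exponent independent of these three constants. We choose $C_0$ last. Then $\Gamma$ exceeds $\log n$ and each quantity of the form $C\Lambda_je^{C[\varphi]^2}$ that occurs below.

Let $\lfloor t\rfloor$ be the last point of the grid $\kappa\mathbb Z$ not after $t$. A vector is *sparse* if it has at most $\alpha n$ nonzero entries. Put $|a|_{n,\alpha}=\max_{|S|\le\alpha n}|a\mathbf 1_S|_n$.

### D.1 Computations with Few Matrix Products

Let $\xi\sim\mathcal N(0,I_n)$ be independent of $\theta^0$. A *computation* chooses at most $m$ *queries* $z_1,z_2,\dots\in\mathbb R^n$, where $z_k$ is a function of $U^0,\xi,Az_1,\dots,Az_{k-1}$.

Apply Gram–Schmidt for $\langle\cdot,\cdot\rangle_n$ to obtain $q_1,q_2,\dots$, adding a new direction by a fixed rule when a query is dependent. Each $q_k$ is determined by the past and orthogonal to its predecessors. So, given the past, $Aq_k\sim\mathcal N(0,I_n)$. Let $b_1,b_2\in\mathbb R^d$ be orthonormal, with span containing $x$ and $\bar x$. Then

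$$G=[\,U^0b_1,\ U^0b_2,\ \xi,\ Aq_1,\ Aq_2,\dots]$$

has independent standard Gaussian entries. Moreover $Az_k=Gc_k$, where $c_k$ has three leading zeros and $c_k\cdot c_l=\langle z_k,z_l\rangle_n$.

The counterpart on $\Omega$ of a row of $G$ is $\boldsymbol\gamma=(g\cdot b_1,g\cdot b_2,\zeta,\gamma_1,\gamma_2,\dots)$. In expectations over $\Omega$, the finite network is held fixed.

Let $\mathcal F$ consist of the functions

$$w\mapsto\varphi(a\cdot w),\qquad w\mapsto\varphi'(a\cdot w)\,b\cdot w,\qquad w\mapsto b\cdot w,$$

with $\|a\|\le\sigma_*+1$ and $\|b\|\le1$. They act on $G$ row by row. Define the events

$$\mathsf E(\epsilon'):\quad|\langle F(G),\tilde F(G)\rangle_n-\mathbb EF(\boldsymbol\gamma)\tilde F(\boldsymbol\gamma)|\le\epsilon'\quad\text{for all }F,\tilde F\in\mathcal F,$$

$$\mathsf D:\quad|Gb|_{n,\alpha}\le4\alpha^{1/3}\|b\|\quad\text{for all }b.$$

For $\epsilon\le\epsilon'\le1$,

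$$\mathbb P(\mathsf E(\epsilon')^c)\le e^{-n\epsilon'^2/\Gamma^5},\qquad\mathbb P(\mathsf D^c)\le e^{-\alpha^{2/3}n}.\tag{20}$$

For the first bound, apply (A2) on a $1/n$-net of the parameters, which has $e^{Cm\log n}$ points. Outside probability $e^{-cn}$ we have $\|G\|_F^2\le2n(m+3)$. Then the empirical averages and their expectations are $\Pi m^{3/2}\sqrt n$-Lipschitz in the parameters, so the net suffices. For the second bound, apply (A1) with $t=2\alpha^{1/3}\sqrt n$ to each of at most $(e/\alpha)^{\alpha n}$ sets of rows.

**Lemma 4 (Transfer).** *On $\mathsf E(\epsilon)$, take any set of queries of the form $z_k=R_kF_k(G)$, with $F_k\in\mathcal F$ and $R_k>0$. There is an isometry $\mathsf W$ as in Section 2.3 such that, for all these queries,*

$$\boldsymbol\gamma\cdot c_k=\mathsf W\big(R_kF_k(\boldsymbol\gamma)+e_k\big),\qquad\|e_k\|\le R_k\kappa.$$

*Proof.* By scaling, assume $R_k=1$. Let $S$ and $\tilde S$ be the Gram matrices of $(c_k)$ and $(F_k(\boldsymbol\gamma))$. Then $\|S-\tilde S\|\le m\epsilon=\kappa^2$.

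Write $F_k(\boldsymbol\gamma)=\sum_l(\tilde S^{1/2})_{kl}f_l$ with orthonormal $f_l\in L^2(\Omega)$, and put $Z_k=\sum_l(S^{1/2})_{kl}f_l$. By (A3), $\|Z_k-F_k(\boldsymbol\gamma)\|\le\kappa$. The map $Z_k\mapsto\boldsymbol\gamma\cdot c_k$ preserves inner products. Extend it by sending the orthogonal complement of the $Z_k$ isometrically into the closed span of $\gamma_{m+1},\gamma_{m+2},\dots$. ∎

This $\mathsf W$ depends on the network. That is harmless, since Section 3 applies to every $\mathsf W$ and the kernels do not depend on it.

### D.2 Proof of Theorem 3

**Step 1: the reference trajectory.** For both inputs, compute the Euler polygon

$$\tilde h_t=U^0x+A\int_0^t\varphi(\tilde h_{\lfloor s\rfloor})\,ds=Ga_t,\qquad\text{and put}\quad\hat u_t=\boldsymbol\gamma\cdot a_t.$$

This takes $2L$ queries. Work on $\mathsf E(\epsilon)$, and apply Lemma 4 to the queries made before $\|a_t\|$ reaches $\sigma_*+1$ for either input. Until then, $\hat u$ has speed at most $C$ and defect at most $\Gamma\kappa$ for $\varphi$. By Lemma 1, the level $\sigma_*+1$ is never reached. Proposition 1 gives

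$$\sup_t\|\hat u_{\lfloor t\rfloor}-u_t\|\le\Pi\kappa.\tag{21}$$

Consequently $|\tilde h_t|_n$ and $|\varphi(\tilde h_t)|_n$ are at most $C$, and

$$\langle\tilde h_T,\bar{\tilde h}_T\rangle_n=Q(T,T)+O(\Pi\kappa),\qquad\langle\varphi(\tilde h_t),\varphi(\bar{\tilde h}_s)\rangle_n=\Sigma(t,s)+O(\Pi\kappa).\tag{22}$$

Steps 2–4 are carried out for each of the two inputs.

**Step 2: the linearized flow on sparse vectors.** Let $D_t=\operatorname{diag}\varphi'(\tilde h_{\lfloor t\rfloor})$. Let $\Phi(t,s)$ be the propagator of $\dot\delta=AD_t\delta$, and let $\Phi^\kappa(t,s)$ be its Euler approximation between grid points.

Fix a grid point $s$ and a deterministic $b$ with $|b|_n=1$. At grid points $t\ge s$,

$$\delta_t:=\Phi^\kappa(t,s)Ab=Az_t,\qquad z_t=b+\int_s^tD_r\delta_{\lfloor r\rfloor}\,dr.$$

Continue the computation of Step 1 with the queries $b$ and $D_r\delta_r$. Then $\delta_t=Gc_t$ with $\|c_t\|=|z_t|_n$. On the event $\mathsf E(1)$ for this longer computation,

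$$\|c_t\|\le1+\Big\|\int_s^t\varphi'(\hat u_{\lfloor r\rfloor})\,\boldsymbol\gamma\cdot c_{\lfloor r\rfloor}\,dr\Big\|+\int_s^t\|c_{\lfloor r\rfloor}\|\,dr.$$

A product of two elements of $\mathcal G$ has norm at most $\sqrt3$ times the product of their norms. By (21), replacing $\hat u_{\lfloor r\rfloor}$ by $u_r$ therefore costs at most another $\int_s^t\|c_{\lfloor r\rfloor}\|dr$. Now (5) gives

$$\|c_t\|^2\le C+C(1+[\varphi]^2)\int_s^t\|c_{\lfloor r\rfloor}\|^2dr.$$

Hence $\|c_t\|\le\Gamma$ and $|\delta_t|_n\le3\Gamma$. On $\mathsf D$, also $|\delta_t|_{n,\alpha}\le4\Gamma\alpha^{1/3}$.

Take a $\frac12$-net of unit vectors on each support of size $\lfloor\alpha n\rfloor$, the ordinary integer part. There are at most $(L+1)(5e/\alpha)^{\alpha n}$ pairs $(s,b)$. For each, $\mathsf E(1)\cap\mathsf D$ fails with probability at most $2e^{-\alpha^{2/3}n}$ by (20), so a union bound applies. The event from Step 1 is common to all pairs and is counted only once. For all sparse $b$, we obtain

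$$|\Phi^\kappa(t,s)Ab|_n\le C\Gamma|b|_n,\qquad|\Phi^\kappa(t,s)Ab|_{n,\alpha}\le C\Gamma\alpha^{1/3}|b|_n.\tag{23}$$

Every vector splits into at most $3/\alpha$ sparse pieces, so $\|\Phi^\kappa A\|\le\Pi$. Telescoping over grid points $r\in[s,t)$ gives

$$\Phi^\kappa(t,s)=I+\kappa\sum_r\Phi^\kappa(t,r+\kappa)AD_r,$$

$$\Phi(t,s)-\Phi^\kappa(t,s)=\sum_r\Phi^\kappa(t,r+\kappa)\big(e^{\kappa AD_r}-I-\kappa AD_r\big)\Phi(r,s).$$

The first identity gives $\|\Phi^\kappa\|\le\Pi$. The second gives $\|\Phi-\Phi^\kappa\|\le\Pi\kappa\max\|\Phi\|$. It follows that, for all $s\le t$,

$$\|\Phi(t,s)\|\le\Pi,\qquad\|\Phi(t,s)-\Phi^\kappa(\lfloor t\rfloor,\lfloor s\rfloor)\|\le\Pi\kappa.$$

In particular, (23) holds for $\Phi$ at all times.

**Step 3: nearby linear flows.** Let $\tilde D_t$ be measurable and diagonal, with $\|\tilde D_t\|\le\Lambda_j$. Suppose the diagonal of $\tilde D_t-D_t$ has $|\cdot|_n$-norm at most $\beta$. We claim that the propagator of $\dot\delta=A\tilde D_t\delta$ has norm at most $\Pi$.

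Split $\tilde D_t-D_t=E_t+E'_t$, where $E_t$ retains the entries larger than $\beta/\sqrt\alpha$ in absolute value. There are at most $\alpha n$ of these, and $\|E'_t\|\le\beta/\sqrt\alpha$. By Duhamel's formula,

$$\delta_t=\Phi(t,s)\delta_s+\int_s^t\Phi(t,r)A(E_r+E_r')\delta_r\,dr.$$

Let $Y=\sup_t|\delta_t|_n$ and $Y_\alpha=\sup_t|\delta_t|_{n,\alpha}$. The vector $E_r\delta_r$ is sparse and has norm at most $2\Gamma Y_\alpha$. By (23),

$$Y\le\Pi|\delta_s|_n+C\Gamma^2Y_\alpha+\Pi\beta Y,\qquad Y_\alpha\le\Pi|\delta_s|_n+C\Gamma^2\alpha^{1/3}Y_\alpha+\Pi\beta Y.$$

Since $C\Gamma^2\alpha^{1/3}=C/\Gamma\le\frac12$, we get $Y\le\Pi|\delta_s|_n+\Pi\beta Y$. Choosing $p_1$ large proves the claim, simultaneously for all such $\tilde D$.

**Step 4: nearby parameters.** Let $\|\theta-\theta^0\|\le\Gamma$ and $A'=W/\sqrt n$. Then $\|A'-A\|$, $|(U-U^0)x|_n$ and $|v-v^0|_n$ are at most $\Gamma/\sqrt n\le\kappa$.

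Put $d_t=h_t-\tilde h_t$. As long as $|d_t|_n\le\sqrt\kappa$,

$$\dot d_t=A\tilde D_td_t+e_t,\qquad\tilde D_t=\operatorname{diag}\int_0^1\varphi'(\tilde h_t+\vartheta d_t)\,d\vartheta,\qquad|e_t|_n\le\Pi\kappa.$$

The diagonal of $\tilde D_t-D_t$ has norm at most $\Pi\sqrt\kappa\le\beta$. Step 3 gives $|d_t|_n\le\Pi\kappa<\sqrt\kappa$. By continuity, this bound holds on all of $[0,T]$.

Now let $D_t'=\operatorname{diag}\varphi'(h_t)$ and $\tilde\lambda_t=\Phi(T,t)^\top v^0$. Then

$$\frac d{dt}(\lambda-\tilde\lambda)=-D'A^\top(\lambda-\tilde\lambda)-(D'-D)A^\top\tilde\lambda-D'(A'-A)^\top\lambda.$$

The homogeneous part is the adjoint of a flow covered by Step 3. Hence

$$\sup_t|\lambda_t-\tilde\lambda_t|_n\le\Pi\kappa\Big(1+\int_0^T\|A^\top\tilde\lambda_t\|_\infty\,dt+\sup_t|\lambda_t|_n\Big).$$

Given $U^0$ and $W^0$, the coordinates of $A^\top\tilde\lambda_t$ are centered Gaussians of variance at most $\Pi$. So the integral has conditional mean at most $\Pi\sqrt{\log n}$. By Markov's inequality, it is at most $\Pi$ outside probability $\Gamma^{-2}$. Since $|\tilde\lambda_t|_n\le\Pi$, the last term can be absorbed. Uniformly in $\theta$,

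$$\sup_t\big(|h_t-\tilde h_t|_n+|\lambda_t-\tilde\lambda_t|_n\big)\le\Pi\kappa.\tag{24}$$

**Step 5: the backward kernel.** Fix grid points $t,s$. Given $U^0$ and $W^0$, the Gaussian quadratic forms

$$\langle\Phi(T,t)^\top v^0,\bar\Phi(T,s)^\top v^0\rangle_n\qquad\text{and}\qquad\langle\Phi(T,t)\xi,\bar\Phi(T,s)\xi\rangle_n$$

have the same mean, and variances at most $\Pi/n$. By Chebyshev's inequality, they differ by at most $\kappa$ for all grid pairs, outside probability $\Gamma^{-2}$.

Continue the computation of Step 1 by computing $\Phi^\kappa(r,t)\xi=Gc_r$ for all grid points $t\le r$ and both inputs. This takes at most $m$ queries in total, and $\|c_r\|\le\Pi$ by Step 2. On $\mathsf E(\epsilon)$, apply Lemma 4 to all these queries. The argument of Step 1 gives (21) for the resulting $\mathsf W$.

It follows that the linear interpolation of $\boldsymbol\gamma\cdot c_r$ solves

$$\delta_r=\zeta+\mathsf W\int_t^r\varphi'(u_{r'})\delta_{r'}\,dr'\tag{25}$$

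up to an error $\Pi\kappa$. By (5) and Gronwall's inequality, it is within $\Pi\kappa$ of the exact solution $\delta$ of (25). Let $\bar\delta$ be the corresponding solution for $\bar x$, started at $s$. Then

$$\langle\tilde\lambda_t,\bar{\tilde\lambda}_s\rangle_n=\mathbb E\,\delta_T\bar\delta_T+O(\Pi\kappa).$$

It remains to evaluate this expectation. Suppose $a\in\mathcal G$ is independent of $(u,\bar u)$. Then $\mathsf W(\varphi'(u_r)a)$ is orthogonal to $g$, to $\zeta$, and to every $\mathsf W\varphi(u_{r'})$ and $\mathsf W\varphi(\bar u_{r'})$. So it is again independent of $(u,\bar u)$. For two such elements $a,\bar a$,

$$\mathbb E\big[\mathsf W(\varphi'(u_r)a)\,\mathsf W(\varphi'(\bar u_{r'})\bar a)\big]=\dot\Sigma(r,r')\,\mathbb E\,a\bar a.$$

Apply this repeatedly to the Picard series of (25). Terms of different orders are orthogonal, and terms of equal order give (15). Thus $\mathbb E\delta_T\bar\delta_T=B(t,s)$, and

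$$\langle\tilde\lambda_t,\bar{\tilde\lambda}_s\rangle_n=B(t,s)+O(\Pi\kappa).\tag{26}$$

Both functions of $(t,s)$ are $\Pi$-Lipschitz, so (26) also holds off the grid.

Insert (22), (24) and (26) into (2). The total error is at most $\Pi\kappa\le\Gamma^{-1}$. The total failure probability is $O(\Gamma^{-2})\le\Gamma^{-1}$. ∎

## Appendix E: Strict Positive Definiteness and Global Convergence

**Proof of Proposition 3.** Let $u^a$ solve (3) with input $x_a$, and put $\rho_{ab}=x_a\cdot x_b$. By Appendix C.1 and Theorem 1(2), $H$ dominates the Gram matrix of $u_T^1,\dots,u_T^N$. We show that this Gram matrix is nonsingular. Since the inputs are pairwise non-parallel, the matrices $(\rho_{ab}^k)$ tend to the identity as $k\to\infty$.

*Non-polynomial $\phi$.* Suppose $\sum_ac_au^a_T=0$. Then $\sum_ac_a\int_0^T\phi(u^a_t)dt=0$. Conditioning on $g$ gives $\sum_ac_a\phi_\mu(g\cdot x_a)=0$. The measure $\mu$ is the same for all $a$, since $\|u_t^a\|$ does not depend on $a$.

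By (10), $\phi_\mu$ is not a polynomial, so it has infinitely many nonzero Hermite coefficients. For each corresponding degree $k$, we get $\sum_{a,b}c_ac_b\rho_{ab}^k=0$. Hence $c=0$.

*Polynomial $\phi$ of degree $p\ge2$.* Regard $Q$ and $\Sigma$ as kernels on $\{1,\dots,N\}\times[0,T]$, with the positive semidefinite order $\succeq$. Projecting $\phi(u^a_t)$ onto the $p$-th Wiener chaos gives $\Sigma\succeq cQ^p$, where the power is entrywise. By (3), $Q=\rho+\int_0^t\int_0^s\Sigma$.

By the Schur product theorem, $Q\succeq c\rho^k(ts)^l$ therefore implies $Q\succeq c'\rho^{pk}(ts)^{pl+1}$ for some $c'>0$. Starting from $Q\succeq\rho$, we obtain $Q(T,T)\succeq c_i\rho^{p^i}$ with $c_i>0$ for every $i$. The right side is nonsingular for large $i$.

*Affine $\phi$.* Here $\dot\Sigma$ is constant, and $Q$ and $\Sigma$ are affine in $x\cdot\bar x$. So is $K$, and its rank is at most $d+1$. ∎

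**Proof of Theorem 4.** Apply Theorem 3 to all pairs of the $N+1$ inputs. Given $h_T$, the initial output is $\mathcal N(0,|h_T|_n^2)$. Hence $\|\mathbf r^0\|$ is bounded in probability.

Let $\mathbb B$ be the ball of radius $n_j^{c_0}$ around $\theta^0$. If $\theta^k\in\mathbb B$, then

$$\|\theta^{k+1}-\theta^k\|\le\eta\sqrt{N(\Theta_j+1)}\,\|\mathbf r^k\|.\tag{27}$$

If also $\theta^{k+1}\in\mathbb B$, integrate the gradient along this step. For each of the $N+1$ inputs $x'$,

$$f(x';\theta^{k+1})-f(x';\theta^k)=-\eta\big(K_j(x',X)+o(1)\big)\mathbf r^k,\tag{28}$$

uniformly in $k$.

*Part 1.* By Theorem 1, $K_j\to K$, and by Proposition 3, $H\succ0$. So (28) gives $\|\mathbf r^{k+1}\|\le\varrho\|\mathbf r^k\|$. By (27) and induction, the path has total length $O(\|\mathbf r^0\|)$ and never leaves $\mathbb B$. This proves the loss bound and the convergence of the parameters.

Summing (28) on the training inputs gives $\eta\sum_k\mathbf r^k=H^{-1}\mathbf r^0+o(1)\|\mathbf r^0\|$. Summing it at $x$ then gives the stated predictor.

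*Part 2.* By Theorem 1, $K_j(X,X)=\Theta_jI+O(1)$ and $K_j(x,X)=O(1)$. Also $\Theta_j\to\infty$, and $\Theta_j\le n_j^{c_0}$ by (8). For fixed $\eta$, the first step stays in $\mathbb B$ by (27). Then (28) gives $\mathbf r^1=(-\eta\Theta_jI+O(1))\mathbf r^0$.

If $\limsup\eta_j\Theta_j<2$, the same induction as in part 1 gives $\|\mathbf r^{k+1}\|\le(1-c\eta_j\Theta_j)\|\mathbf r^k\|$. Hence $\eta_j\sum_k\|\mathbf r^k\|\le C\|\mathbf r^0\|/\Theta_j$. By (28), the prediction at $x$ changes by $O(\|\mathbf r^0\|/\Theta_j)$. ∎

## Appendix F: Related Works

**Wide Neural ODEs.** The model and the question come from Gao et al. (2025). The equation for $Q$ is the mean-field equation of Sompolinsky et al. (1988) without a leak term. Muça Cirone et al. (2023) derived it for weight-tied controlled ResNets with absolutely continuous activations, and exchanged the width and depth limits for Lipschitz ones. The series (15) is a signature kernel, and its relation to the equation for $B$ is that of Salvi et al. (2021). The passage from a stable positive kernel to linear convergence follows Jacot et al. (2018) and Du et al. (2019).

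**Activations at finite depth.** Carvalho et al. (2024) proved strict positive definiteness for non-polynomial activations, and Panigrahi et al. (2020) showed that it fails for polynomial ones. Eilers et al. (2024) showed that smoothing a jump makes the diagonal of the finite-depth NTK diverge, so that only the training points are learned. Theorem 4(2) is the same phenomenon, located at its exact threshold for continuous depth.

**Large gain.** Mean-field calculations for the stationary leaky network predict a Lyapunov exponent that grows like the logarithm of the gain (Sompolinsky et al., 1988; Crisanti and Sompolinsky, 2018). Formula (9) is a rigorous finite-horizon counterpart. Theorem 2 identifies that logarithm as an $H^{1/2}$ energy.

**Regularization by averaging.** A gain of half a derivative is familiar from velocity averaging (Golse et al., 1988). Champagnat and Jabin (2009) integrated oscillations along trajectories to prove well-posedness of Newton's equation for bounded forces in $H^{3/4}$. They also showed that estimates of their kind require half a derivative. Catellier and Gubinelli (2016) developed averaging along externally imposed irregular paths. In our setting the network generates the averaging motion itself.

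**Tools.** The conditioning argument in Appendix D.1 is that of Bolthausen (2014) and Bayati and Montanari (2011). Operator and Hilbert-space descriptions of infinite-width networks appear in Yang and Littwin (2023) and Chaintron et al. (2026).
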